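\documentclass[11pt]{article}

\usepackage[margin=1.3in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\per}{per}
\allowdisplaybreaks

\title{How Many Moments Does Averaging Cost?\\ Sharp Lower Bounds for the Raw Moments of Sample Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that the mean $\bar X_n$ of $n\ge2$ independent copies of a non-negative random variable $X$ satisfies
$\|\bar X_n\|_k\ge\|X\|_{k/D_n}$ for all real $k\ge1$, where $D_n=n(1-(1-1/n)^k)$.
The order $k/D_n$ is the largest possible, and improves on the order $k/n$ given by the AM--GM inequality.
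For $k/D_n<r<k$ we find the best constant in $\|\bar X_n\|_k\ge C\|X\|_r$ in terms of raw Binomial moments.
When $k\ge2$ the same constant serves for independent variables with different distributions, with the geometric mean of their norms on the right.
This last statement is false for $1<k<2$ and $n=2$.
\end{abstract}

\section{Introduction}

Fill an urn with $n\ge2$ balls, and write on each an independent copy of a non-negative random variable $X$.
Now draw $k$ times with replacement and multiply the numbers drawn.
The expected product is $\E[\bar X_n^k]$, where $\bar X_n$ is the average of the numbers in the urn.
Averaging makes moments smaller: writing $\|X\|_k=\E[X^k]^{1/k}$, we have $\|\bar X_n\|_k\le\|X\|_k$.
How far must we lower the order on the right before the inequality turns around?
That is, what is the largest $r$ such that
\begin{equation}\label{eq:question}
   \|\bar X_n\|_k\ge\|X\|_r\qquad\text{for every non-negative } X\,?
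\end{equation}

Jensen's inequality shows that $r=1$ is allowed.
To bound the Poisson moments from below, \citet{ahle2022} used the AM--GM inequality in a way that shows $r=k/n$ is allowed as well.
The urn suggests something better than both.
The draws meet on average
\begin{equation}\label{eq:D}
   D_n=n\bigl(1-(1-1/n)^k\bigr)
\end{equation}
different balls, so a ball that is seen at all is typically seen $k/D_n$ times.
In this note we prove that $r=k/D_n$ is exactly the answer, for every real $k\ge1$.
We also find the sharp orders for weighted means and for polynomials with non-negative coefficients, and the best constant to put in \eqref{eq:question} when $r$ is larger than $k/D_n$.

For fractional $k$ there is no urn, and not everything that the urn predicts is true.
We show that a convexity property of Bernoulli sums, which is obvious for integers, holds for all real $k\ge2$ and fails for all $1<k<2$.

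\subsection{Related work}

The starting point is Theorem~2 of \citet{ahle2022}.
It says that a Poisson variable $X$ with integer mean $\mu$ has $\E[(X/\mu)^k]\ge B_{k/\mu}^{\mu}$, where the Bell number $B_r$ is the $r$th moment of a Poisson variable with mean $1$.
Its proof is the computation
\begin{equation}\label{eq:amgm}
   \|\bar X_n\|_k\ge\bigl\|(X_1\cdots X_n)^{1/n}\bigr\|_k=\|X\|_{k/n},
\end{equation}
which uses nothing about the distribution.
For $1\le k<n$, however, \eqref{eq:amgm} is weaker than Jensen's inequality.
The order $k/D_n$ always exceeds $k/n$.
It is $1+\frac{k-1}{2n}+O(n^{-2})$ for fixed $k$, and tends to $x/(1-e^{-x})$ when $n\to\infty$ with $k/n\to x>0$.

The quantity $D_n$ appears in \citet{leppala2025}, who notes that $\E[(R/n)^k]\ge p^{D_n}$ for $R\sim\text{Binomial}(n,p)$ and integer $k$, by Jensen's inequality applied to the number of different balls drawn.
This is our bound for a Bernoulli variable and integer $k$.
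The argument can be extended to other distributions using the log-convexity of $j\mapsto\E[X^j]$, but it depends on the multinomial expansion, and so on $k$ being an integer.

If constant factors may be lost, \citet{latala1997} gives a complete answer.
For $k\ge1$,
\begin{equation}\label{eq:latala}
   \|X_1+\dots+X_n\|_k\asymp
   \sup\Bigl\{\frac kr\Bigl(\frac nk\Bigr)^{1/r}\|X\|_r:\ \max\{1,k/n\}\le r\le k\Bigr\},
\end{equation}
with universal constants.
Such an estimate cannot locate the order at which the coefficient of $\|X\|_r$ in \eqref{eq:question} stops being $1$.
Theorem~\ref{thm:constant} below gives the exact coefficient for each $r<k$.
Extremal problems around Rosenthal's inequality \citep[see e.g.][]{johnson1985,schechtman2007} prescribe the first and $k$th moments of the summands, rather than one moment of intermediate order.
Another line of work keeps the order fixed and varies the sample size: \citet{goncalves2026} prove the conjecture of \citet{lamkin2022} that $n\mapsto\E[\bar X_n^k]$ is log-convex for $k>1$.

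We have not found the question \eqref{eq:question} in the literature.
Some of our tools are familiar.
Reduction to two-point distributions and change of measure through H\"older's inequality are standard, and the scaling in Lemma~\ref{lem:test} is the one behind the capacity of \citet{gurvits2008}.

\section{Bounds}

All random variables below are non-negative and not almost surely zero.
Norms may be infinite.
For $k\ge1$ and $0<a<1$ we define
\[
   \rho(k,a)=\frac{ka}{1-(1-a)^k}.
\]
For integer $k$, this is the mean of a $\text{Binomial}(k,a)$ variable conditioned to be positive.

\begin{theorem}\label{thm:main}
Let $k\ge1$ be real, let $n\ge2$, and let $a_1,\dots,a_n>0$ have sum $1$.
Then all independent non-negative $X_1,\dots,X_n$ satisfy
\begin{equation}\label{eq:main}
   \Bigl\|\sum_{i=1}^n a_iX_i\Bigr\|_k\ge\prod_{i=1}^n\|X_i\|_{r_i}^{a_i},
   \qquad r_i=\rho(k,a_i).
\end{equation}
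Conversely, if positive numbers $r_1,\dots,r_n$ make the inequality true for all such variables, then $r_i\le\rho(k,a_i)$ for every $i$.
\end{theorem}

For constant variables \eqref{eq:main} is the weighted AM--GM inequality.
There is no trade-off between the orders: all $n$ of them can be taken maximal at once.
We give three consequences for equal weights.

\begin{corollary}\label{cor:iid}
Let $k\ge1$, $n\ge2$ and $r>0$.
Then \eqref{eq:question} holds if and only if $r\le k/D_n$.
\end{corollary}
\begin{proof}
Since $\rho(k,1/n)=k/D_n$ and norms increase with their order, the condition is sufficient.
If $X$ is Bernoulli with mean $1-\varepsilon$, then $\E[\bar X_n^k]=1-D_n\varepsilon+O(\varepsilon^2)$, while $\|X\|_r^k=1-(k/r)\varepsilon+O(\varepsilon^2)$.
So it is also necessary.
\end{proof}

The orders $k<1$ are easier, and we record them to complete the picture.
For $0<k<1$ the answer to \eqref{eq:question} is $r=k$.
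This order is allowed by concavity, and no larger one is, as we may have $\|X\|_k<\infty=\|X\|_r$.
For $k<0$ the answer is the order $r=k/n$ of \eqref{eq:amgm}.
Indeed, if $k/n<r<0$, choose $-r<\gamma<-k/n$ and let $\Pr[X\le t]=t^\gamma$ on $[0,1]$.
Then $\|X\|_r>0$, but $\Pr[\bar X_n\le t]\ge t^{\gamma n}$ forces $\|\bar X_n\|_k=0$.

\begin{corollary}\label{cor:poisson}
Let $X$ be Poisson with integer mean $\mu\ge2$, and let $k\ge1$ be real.
With $D=D_\mu$,
\[
   \E[(X/\mu)^k]\ge B_{k/D}^{D}\ge\exp\bigl(0.57\,(k-D)\bigr).
\]
If $k\le\mu$, the right side is at least $\exp\bigl(k(k-1)/(10\mu)\bigr)$.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:iid} with $n=\mu$ to a Poisson variable $N$ of mean $1$.
For the second inequality, we have $B_r=\E[(1+N)^{r-1}]\ge\exp((r-1)\E[\log(1+N)])$ and $\E[\log(1+N)]>0.57$.
Finally, Taylor's formula gives
\[
   k-D=\mu k(k-1)\int_0^{1/\mu}(1/\mu-t)(1-t)^{k-2}\,dt,
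\]
and for $k\le\mu$ we have $(1-t)^{k-2}\ge(1-1/\mu)^{\mu-1}\ge1/e$ on the range of integration.
\end{proof}

As $D<\mu$, the first bound is strictly larger than $B_{k/\mu}^\mu$.
It also stays informative for $2\le k\le\mu$, where it matches the upper bound $\exp(k^2/(2\mu))$ of \citet{ahle2022} up to a constant in the exponent.

The limit $k\to1$ concerns the entropy, $\Ent(X)=\E[X\log X]-\E[X]\log\E[X]$.

\begin{corollary}\label{cor:entropy}
If $\E[X]<\infty$ and $n\ge2$, then
\[
   \Ent(\bar X_n)\ge c_n\Ent(X),\qquad c_n=1+(n-1)\log(1-1/n),
\]
and $c_n$ is the best constant.
\end{corollary}
\begin{proof}
We may assume $\E[X]=1$.
For bounded $X$, the two sides of $\log\|\bar X_n\|_k\ge\log\|X\|_{k/D_n}$ vanish at $k=1$.
Their derivatives there are $\Ent(\bar X_n)$ and $c_n\Ent(X)$, since $k/D_n$ has derivative $c_n$.
In general, replace $X$ by the bounded variable $\E[X\mid\min\{X,m\}]$.
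This does not increase the left side, by Jensen's inequality, and Fatou's lemma handles the right side as $m\to\infty$.
For a Bernoulli variable with mean $1-\varepsilon$, the two entropies are $c_n\varepsilon+O(\varepsilon^2)$ and $\varepsilon+O(\varepsilon^2)$.
\end{proof}

To interpret this, let $X=dP/dQ$, and hide one sample from $P$ at a random position among $n-1$ samples from $Q$.
The resulting law $M$ has density $\bar X_n$ with respect to $Q^n$, so $\KL(M\,\|\,Q^n)\ge c_n\KL(P\,\|\,Q)$.
Thus shuffling always leaves a fraction $c_n>1/(2n)$ of the divergence.
(This endpoint can also be reached through the superadditivity of relative entropy.
See \citet{su2025} for large-$n$ expansions in the same setting.)

\subsection{The proof}

We first replace each variable by a multiple of a Bernoulli variable, and then test the sum against a product function.
Call $h:[0,\infty)\to[0,\infty)$ \emph{admissible} if $h(0)=0$, $h$ is positive elsewhere, and $t\mapsto\log h(e^t)$ is convex.

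\begin{lemma}\label{lem:admissible}
Let $k\ge1$ and $z\ge0$, and let $w$ be a non-zero polynomial with non-negative coefficients and $w(0)=0$.
Then $h(y)=(z+w(y))^k-z^k$ is admissible.
\end{lemma}
\begin{proof}
We have
\[
   h(y)=k\,w(y)\int_0^1\bigl(z+u\,w(y)\bigr)^{k-1}\,du.
\]
Each monomial is a log-convex function of $\log y$.
Log-convexity is preserved by products and non-negative powers, and, by H\"older's inequality, by sums and integrals.
\end{proof}

The next lemma finds one Bernoulli variable that works for all admissible functions at once.
This matters later, since it turns identically distributed variables into identically distributed ones.

\begin{lemma}\label{lem:bernoulli}
Let $X$ be bounded and $r>0$.
There are $b>0$ and a Bernoulli variable $\xi$ with mean $p\in(0,1]$, where $b$ and $p$ depend only on $r$ and the law of $X$, such that
\[
   \|X\|_r=b\,p^{1/r}
   \qquad\text{and}\qquad
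   \E[h(X)]\ge\E[h(b\xi)]\quad\text{for all admissible }h.
\]
\end{lemma}
\begin{proof}
Let $\tilde\E$ be expectation under the measure with density $X^r/\E[X^r]$.
Define $b$ by $\log b=\tilde\E[\log X]$, which is finite because $X^r\log X$ is bounded, and set $p=\E[X^r]/b^r$.
If $h$ is admissible, then $h(y)/y^r$ is a convex function of $\log y$.
Jensen's inequality therefore gives
\[
   \E[h(X)]=\E[X^r]\;\tilde\E\bigl[h(X)/X^r\bigr]\ge\E[X^r]\,h(b)/b^r=p\,h(b).
\]
Taking $h$ to be the indicator of $(0,\infty)$ shows that $p\le\Pr[X>0]\le1$.
\end{proof}

Now let $g$ be a polynomial with non-negative coefficients, let $X_1,\dots,X_n$ be bounded and independent, and apply the lemma to each $X_i$ with any order $r_i>0$.
With the other coordinates fixed, $g^k$ is a constant plus a function of the $i$th coordinate that is admissible or zero, by Lemma~\ref{lem:admissible}.
So we can replace the variables one at a time, and get for all $k\ge1$ that
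\begin{equation}\label{eq:swap}
   \|g(X_1,\dots,X_n)\|_k\ge\|g(b_1\xi_1,\dots,b_n\xi_n)\|_k,
   \qquad \|X_i\|_{r_i}=b_i\,p_i^{1/r_i},
\end{equation}
where the $\xi_i$ are independent Bernoulli variables with means $p_i$.

The last lemma is where the order $\rho(k,a)$ comes from.

\begin{lemma}\label{lem:test}
Let $k\ge1$ have conjugate exponent $k'$, let $0<a\le1$, and put $d=1-(1-a)^k$.
If $\xi$ is Bernoulli with mean $p\in(0,1]$, there is a non-negative function $f$ of $\xi$ with $\|f\|_{k'}=1$ and
\[
   \E[f\xi]^{a}\,\E[f]^{1-a}\ge p^{d/k}.
\]
\end{lemma}
\begin{proof}
For $k=1$ take $f=1$, and for $a=1$ take $f=\xi/\|\xi\|_{k'}$.
Otherwise let $Y=1-a+ac\,\xi$ with $c>0$.
The ratio $\E[ac\,\xi\,Y^{k-1}]/\E[Y^k]$ is continuous in $c$, and tends to $0$ as $c\to0$ and to $1$ as $c\to\infty$.
We choose $c$ to make it equal to $a$, and let $f=(Y/\|Y\|_k)^{k-1}$.
Then $\|f\|_{k'}=1$ and $\E[fY]=\|Y\|_k$.
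The choice of $c$ says that $c\E[f\xi]=\|Y\|_k$, and subtracting $a$ times this from $\E[fY]$ gives $\E[f]=\|Y\|_k$.
Hence
\begin{equation}\label{eq:capacity}
   \E[f\xi]^{a}\,\E[f]^{1-a}=\|Y\|_k/c^{a}.
\end{equation}

The function $h(y)=(1-a+ay)^k-(1-a)^k$ is admissible, with $h(1)=d$ and $h'(1)=ka$.
The convex function $\log h(e^t)$ lies above its tangent at $t=0$, which means that $h(c)\ge d\,c^{ka/d}$.
By the AM--GM inequality with weights $1-d$ and $d$,
\[
   \E[Y^k]=(1-d)+p\,h(c)\ge(1-d)+d\,p\,c^{ka/d}\ge p^d c^{ka}.
\]
Inserting this in \eqref{eq:capacity} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By truncation and monotone convergence we may assume that the $X_i$ are bounded.
Let $d_i=1-(1-a_i)^k$, so that $a_i/r_i=d_i/k$, and take $b_i$, $p_i$, $\xi_i$ from \eqref{eq:swap}.
Let $f_i$ be given by Lemma~\ref{lem:test} for $\xi_i$ and $a_i$, and write $u_i=\E[f_i\xi_i]$ and $v_i=\E[f_i]$, both of which are positive.
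By independence, $F=\prod_if_i$ has $\|F\|_{k'}=1$.
Using in turn \eqref{eq:swap} with H\"older's inequality, independence, the AM--GM inequality and Lemma~\ref{lem:test}, we get
\begin{align*}
   \Bigl\|\sum_ia_iX_i\Bigr\|_k
   &\ge\E\Bigl[F\sum_ia_ib_i\xi_i\Bigr]
   \\&=\Bigl(\prod_jv_j\Bigr)\sum_ia_i\frac{b_iu_i}{v_i}
   \\&\ge\prod_ib_i^{a_i}u_i^{a_i}v_i^{1-a_i}
   \\&\ge\prod_ib_i^{a_i}p_i^{d_i/k}
   =\prod_i\|X_i\|_{r_i}^{a_i}.
\end{align*}

For the converse, let $X_i$ be Bernoulli with mean $1-\varepsilon$ and let the other variables equal $1$.
The $k$th power of the inequality then reads $1-d_i\varepsilon\ge(1-\varepsilon)^{ka_i/r_i}$.
Letting $\varepsilon\to0$ gives $r_i\le ka_i/d_i$.
\end{proof}

\subsection{Beyond the critical order}

For $r>k/D_n$ a constant has to be lost in \eqref{eq:question}, and the Binomial distribution determines it.
With $R_p\sim\text{Binomial}(n,p)$, define
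\[
   C(n,k,r)=\inf_{0<p\le1}\frac{\|R_p/n\|_k}{p^{1/r}}.
\]
We write $D_j$ for \eqref{eq:D} with $j$ in place of $n$, and set $D_0=0$.

\begin{theorem}\label{thm:constant}
Let $n\ge2$, $k>1$ and $0<r<k$.
\begin{enumerate}
\item[(a)] For independent copies of any non-negative $X$ we have $\|\bar X_n\|_k\ge C(n,k,r)\|X\|_r$.
The infimum defining $C$ is attained at a unique $p$, and the Bernoulli variable with that mean gives equality.
If $r\le k/D_n$ then $p=1$.
Otherwise $p$ is the unique solution in $(0,1)$ of
\begin{equation}\label{eq:optimal-p}
   \frac{\E[R_p^k\,D_{R_p}]}{\E[R_p^k]}=\frac kr.
\end{equation}
\item[(b)] If $k\ge2$, then all independent non-negative $X_1,\dots,X_n$ satisfy
\[
   \Bigl\|\frac1n\sum_{i=1}^nX_i\Bigr\|_k\ge C(n,k,r)\prod_{i=1}^n\|X_i\|_r^{1/n}.
\]
\item[(c)] If $n=2$, $1<k<2$ and $k/D_2<r<k$, the inequality in (b) is false.
\end{enumerate}
\end{theorem}

The range $r<k$ is the only interesting one.
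For $r=k$ the best constant is $n^{1/k-1}$, by $(\sum_i X_i)^k\ge\sum_i X_i^k$ and the limit $p\to0$, and for $r>k$ it is $0$.

For large samples the constant is governed by the Poisson moments $B(k,\mu)$, where $\mu$ is the mean.
Namely, for fixed $1<r<k$,
\[
   \lim_{n\to\infty}n^{1-1/r}\,C(n,k,r)=\min_{\mu>0}\frac{B(k,\mu)^{1/k}}{\mu^{1/r}}.
\]
To see this, put $\mu=np$, so that the quantity under the limit is the minimum of $\|R_p\|_k/\mu^{1/r}$.
The bound $\|R_p\|_k\ge\max\{\mu,\mu^{1/k}\}$ keeps the minimiser in a compact subset of $(0,\infty)$, on which the Binomial moments converge uniformly to the Poisson moments.

Part (b) rests on the following property of weighted Bernoulli sums.

\begin{theorem}\label{thm:convex}
For $\beta\in\mathbb R^n$ and $\tau\in(-\infty,0]^n$ let
\[
   M(\beta,\tau)=\E\Bigl[\Bigl(\sum_{i=1}^ne^{\beta_i}\xi_i\Bigr)^k\Bigr],
\]
where the $\xi_i$ are independent Bernoulli variables with means $e^{\tau_i}$.
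For every real $k\ge2$, the function $\log M$ is jointly convex in $(\beta,\tau)$.
For $1<k<2$ and $n=2$ it is not.
\end{theorem}

When $k$ is an integer, $M$ is a sum of exponentials of linear forms and there is nothing to prove.
Since $M$ is invariant under permuting the pairs $(\beta_i,\tau_i)$, the theorem gives, for all real $k\ge2$,
\begin{equation}\label{eq:geometric}
   \Bigl\|\sum_ib_i\xi_i\Bigr\|_k\ge b\,\|R_p\|_k,
   \qquad b=\Bigl(\prod_ib_i\Bigr)^{1/n},\quad p=\Bigl(\prod_ip_i\Bigr)^{1/n},
\end{equation}
where $b_i>0$ and $p_i=\E[\xi_i]$.
For equal weights $b_i$ this comparison is classical, and holds even in stochastic order \citep{pledger1971}.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $k\ge2$.
The function $M$ is affine in each $e^{\tau_i}$, so it extends smoothly to all real $\tau$.
We show that the Hessian of $\log M$ is positive semidefinite whenever $\tau\le0$.

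\emph{Reduction to $\tau=0$.}
For $A\subseteq\{1,\dots,n\}$ let $M_A$ be defined like $M$, but summing only over $i\in A$.
A product of independent Bernoulli variables is Bernoulli, so
\[
   M(\beta,\tau+\sigma)=\E_A[M_A(\beta,\sigma)],
\]
where the random set $A$ contains each $i$ independently with probability $e^{\tau_i}$.
This holds for $\sigma\le0$, and hence for all $\sigma$, both sides being polynomials in the $e^{\sigma_i}$.
Let primes denote derivatives in a fixed direction at $(\beta,\sigma)=(\beta,0)$.
If $(M_A')^2\le M_AM_A''$ for every non-empty $A$, then the Cauchy--Schwarz inequality gives $(M')^2\le MM''$.
When $A=\{i\}$, the function $\log M_A=k\beta_i+\sigma_i$ is linear.
It therefore suffices to treat the Hessian of $\log M$ at $\tau=0$, for every $n\ge2$.

\emph{The Hessian.}
Let $a_i=e^{\beta_i}/\sum_je^{\beta_j}\in(0,1)$, and let $\Sigma_{ij}=a_i\delta_{ij}-a_ia_j$, which is a covariance matrix.
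Write $M_{-i}$ and $M_{-ij}$ for $M$ with one or two summands removed.
Because $M$ is affine in $e^{\tau_i}$, we have $\partial_{\tau_i}M=M-M_{-i}$.
At $\tau=0$ we also have $M=(\sum_je^{\beta_j})^k$, $M_{-i}/M=(1-a_i)^k$ and $M_{-ij}/M=(1-a_i-a_j)^k$.
So at $\tau=0$,
\begin{align*}
   \partial_{\beta_i}\partial_{\beta_j}\log M&=k\,\Sigma_{ij},\\
   \partial_{\tau_i}\partial_{\beta_j}\log M&=k(1-a_i)^{k-1}\Sigma_{ij},\\
   \partial_{\tau_i}^2\log M&=(1-a_i)^k-(1-a_i)^{2k},\\
   \partial_{\tau_i}\partial_{\tau_j}\log M&=(1-a_i-a_j)^k-(1-a_i)^k(1-a_j)^k\qquad(i\ne j).
\end{align*}
Consider a direction with components $x$ in $\beta$ and $y$ in $\tau$.
Put
\[
   z_i=(1-a_i)^{k-1}y_i,\qquad w_i=(1-a_i)^ky_i,\qquad u_i=\frac{a_i}{1-a_i}.
\]
We have $(1-a_i)^{-1}=1+u_i$ and $1-a_i-a_j=(1-a_i)(1-a_j)(1-u_iu_j)$.
In particular $u_iu_j\le1$ for $i\neq j$.
Also $z^\top\Sigma z=\sum_iu_iw_i^2-\sum_{i\ne j}u_iu_jw_iw_j$.
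Completing the square in $x$, the second derivative of $\log M$ in our direction is
\begin{equation}\label{eq:hessian}
   k\,(x+z)^\top\Sigma\,(x+z)+\sum_i\psi(u_i)\,w_i^2+\sum_{i\ne j}\psi(-u_iu_j)\,w_iw_j,
\end{equation}
where $\psi(t)=(1+t)^k-1-kt$, and the last sum is over ordered pairs.

\emph{Positivity.}
The first term of \eqref{eq:hessian} is non-negative.
As $k\ge2$, the function $\psi''(t)=k(k-1)(1+t)^{k-2}$ is non-negative and non-decreasing.
Therefore
\[
   \psi(t)\ge\tbinom k2t^2\quad(t\ge0),
   \qquad
   0\le\psi(t)\le\tbinom k2t^2\quad(-1\le t\le0).
\]
With $s_i=|w_i|/(1-a_i)^2$, the other two terms of \eqref{eq:hessian} add up to at least $\binom k2$ times
\[
   \sum_ia_i^2(1-a_i)^2s_i^2-\sum_{i\ne j}a_i^2a_j^2s_is_j
   \ge\sum_ia_i^2s_i^2\Bigl((1-a_i)^2-\sum_{j\ne i}a_j^2\Bigr)\ge0.
\]
Here we used $s_is_j\le(s_i^2+s_j^2)/2$, and then $1-a_i=\sum_{j\ne i}a_j$.
This proves the convexity.

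\emph{The range $1<k<2$.}
Let $n=2$ and $0<p<1$.
For small $t$, take the weights $e^t$, $e^{-t}$ and the means $pe^{-kt}$, $pe^{kt}$.
This is a line segment in $(\beta,\tau)$, along which
\begin{equation}\label{eq:counter}
\begin{aligned}
   M&=2p+p^2\bigl((2\cosh t)^k-2\cosh kt\bigr)\\
    &=2p+p^2(2^k-2)+\tfrac12p^2k\,(2^k-2k)\,t^2+O(t^4).
\end{aligned}
\end{equation}
Since $2^k<2k$ for $1<k<2$, there is a strict local maximum at $t=0$, so $\log M$ is not convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
As before, we may assume that the variables are bounded.

(a) For identically distributed variables, \eqref{eq:swap} with all $r_i=r$ gives
\[
   \|\bar X_n\|_k\ge b\,\|R_p/n\|_k\ge C(n,k,r)\,b\,p^{1/r}=C(n,k,r)\|X\|_r.
\]
To locate the optimal $p$ we use the identity $p\frac{d}{dp}\E[\phi(R_p)]=\E[R_p(\phi(R_p)-\phi(R_p-1))]$.
Since $j(j^k-(j-1)^k)=j^kD_j$ for $j\ge1$, it shows that the left side of \eqref{eq:optimal-p} is
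\[
   \delta(p)=\frac{d\log\E[R_p^k]}{d\log p}.
\]
The sequence $D_j$ is strictly increasing, as $D_j$ is the slope of the chord of the strictly concave function $1-(1-a)^k$ over $[0,1/j]$.
For $p<1$, the number $\delta(p)$ is the mean of $D_j$ under weights proportional to $j^k\binom nje^{\lambda j}$ on $\{1,\dots,n\}$, where $\lambda=\log\frac p{1-p}$.
Its derivative in $\lambda$ is the covariance of $j$ and $D_j$, which is positive.
So $\delta$ increases strictly from $D_1=1$ at $p=0^+$ to $D_n$ at $p=1$.
The function to be minimised, $\log\E[R_p^k]-(k/r)\log p$, has derivative $\delta(p)-k/r$ in $\log p$.
As $k/r>1$, the claims about the minimiser follow.

(b) By \eqref{eq:swap} and \eqref{eq:geometric}, with $b$ and $p$ the geometric means,
\[
   \Bigl\|\frac1n\sum_iX_i\Bigr\|_k\ge b\,\|R_p/n\|_k\ge C(n,k,r)\,b\,p^{1/r}=C(n,k,r)\prod_i\|X_i\|_r^{1/n}.
\]

(c) By (a), the optimal $p$ is less than $1$.
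Take $X_1=e^t\xi_1$ and $X_2=e^{-t}\xi_2$, with the means used in \eqref{eq:counter}.
At $t=0$ there is equality in (b).
The right side of (b) does not depend on $t$, while the left side is strictly smaller for small $t\ne0$.
\end{proof}

\section{Polynomials with Non-negative Coefficients}

The proof of Theorem~\ref{thm:main} makes little use of the linearity of the mean.
It gives the sharp orders for any polynomial with non-negative coefficients, a class that contains permanents, subgraph counts and polymer partition functions.

\begin{theorem}\label{thm:poly}
Let $g$ be a polynomial with non-negative coefficients that depends on each of its $n$ variables and has $g(1,\dots,1)=1$.
Let $k\ge1$ be real, and put
\[
   a_i=\partial_ig(1,\dots,1),\qquad d_i=1-g(1,\dots,1,0,1,\dots,1)^k,\qquad r_i=ka_i/d_i,
\]
with the zero in position $i$.
Then all independent non-negative $X_1,\dots,X_n$ satisfy
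\[
   \|g(X_1,\dots,X_n)\|_k\ge\prod_{i=1}^n\|X_i\|_{r_i}^{a_i},
\]
and no $r_i$ can be increased.
\end{theorem}
\begin{proof}
Write $g(y)=\sum_\alpha c_\alpha y^\alpha$, so that the $c_\alpha$ sum to $1$ and $a_i=\sum_\alpha c_\alpha\alpha_i$.
Let $s_i\in(0,1]$ be the sum of the $c_\alpha$ with $\alpha_i>0$.
Then $d_i=1-(1-s_i)^k$.
Truncate, apply \eqref{eq:swap}, and take $f_i$ from Lemma~\ref{lem:test} with $a=s_i$.
Define $u_i$, $v_i$ and $F$ as in the proof of Theorem~\ref{thm:main}.
Since $\xi_i^j=\xi_i$ for $j\ge1$, H\"older's inequality and the AM--GM inequality with weights $c_\alpha$ give
\[
   \|g(X_1,\dots,X_n)\|_k
   \ge\sum_\alpha c_\alpha b^\alpha\prod_{i:\alpha_i>0}u_i\prod_{i:\alpha_i=0}v_i
   \ge\prod_ib_i^{a_i}u_i^{s_i}v_i^{1-s_i}
   \ge\prod_ib_i^{a_i}p_i^{d_i/k}.
\]
The last product is $\prod_i\|X_i\|_{r_i}^{a_i}$.
The example in the proof of Theorem~\ref{thm:main} again shows that $r_i\le ka_i/d_i$ is necessary.
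\end{proof}

For example, let $A$ be an $n\times n$ matrix of independent copies of $X$.
Each entry occurs in a fraction $1/n$ of the terms of the permanent, so for $k\ge1$,
\[
   \bigl\|\per(A)/n!\bigr\|_k\ge\|X\|_{k/D_n}^{\,n}.
\]
Bernoulli entries with mean close to $1$ show that the order is again optimal.
In this sense the permanent costs exactly as many moments as the mean of one row.

\begin{thebibliography}{10}

\bibitem[Ahle(2022)]{ahle2022}
Thomas~D. Ahle.
\newblock Sharp and simple bounds for the raw moments of the binomial and Poisson distributions.
\newblock \emph{Statistics \& Probability Letters}, 182:109306, 2022. arXiv:2103.17027.

\bibitem[Gon\c{c}alves et~al.(2026)]{goncalves2026}
Felipe Gon\c{c}alves, Jos\'e Madrid, and Antonio~Pedro Ramos.
\newblock Convex order, log-convexity and moments of averages of random variables.
\newblock \emph{arXiv preprint arXiv:2608.00813}, 2026.

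\bibitem[Gurvits(2008)]{gurvits2008}
Leonid Gurvits.
\newblock Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all.
\newblock \emph{Electronic Journal of Combinatorics}, 15:R66, 2008.

\bibitem[Johnson et~al.(1985)]{johnson1985}
William~B. Johnson, Gideon Schechtman, and Joel Zinn.
\newblock Best constants in moment inequalities for linear combinations of independent and exchangeable random variables.
\newblock \emph{The Annals of Probability}, 13(1):234--253, 1985.

\bibitem[Lamkin and Tkocz(2022)]{lamkin2022}
Philip Lamkin and Tomasz Tkocz.
\newblock Log-concavity and log-convexity of moments of averages of i.i.d.\ random variables.
\newblock \emph{Canadian Mathematical Bulletin}, 65(2):271--278, 2022.

\bibitem[Lata{\l}a(1997)]{latala1997}
Rafa{\l} Lata{\l}a.
\newblock Estimation of moments of sums of independent real random variables.
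\newblock \emph{The Annals of Probability}, 25(3):1502--1513, 1997.

\bibitem[Lepp\"al\"a(2025)]{leppala2025}
Kalle Lepp\"al\"a.
\newblock On raw moments of the binomial distribution.
\newblock \emph{arXiv preprint arXiv:2504.05766}, 2025.

\bibitem[Pledger and Proschan(1971)]{pledger1971}
Gordon Pledger and Frank Proschan.
\newblock Comparisons of order statistics and of spacings from heterogeneous distributions.
\newblock In \emph{Optimizing Methods in Statistics}, pages 89--113. Academic Press, 1971.

\bibitem[Schechtman(2007)]{schechtman2007}
Gideon Schechtman.
\newblock Extremal configurations for moments of sums of independent positive random variables.
\newblock Preprint, 2007.

\bibitem[Su et~al.(2025)]{su2025}
Pengcheng Su, Haibo Cheng, and Ping Wang.
\newblock Mutual information bounds in the shuffle model.
\newblock \emph{arXiv preprint arXiv:2511.15051}, 2025.

\end{thebibliography}

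\end{document}
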